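# Learning Before the State Settles: A Half-Life Threshold for Bandits with Evolving States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandits with deterministically evolving states, a model of ad blindness. The mean reward of an arm is multiplied by a hidden user state, and each pull moves that state at rate λ. When λ = O(1/T), the state does not settle within the horizon T, and no sublinear regret bound was known for λ = Θ(1/T). We determine the minimax regret in this regime, up to logarithmic factors, for any fixed number of arms K ≥ 4. For λ = c/T it is of order $T^{5/7}$ if c < ln 2 and $T^{3/4}$ if c > ln 2. The exponent therefore jumps when the horizon passes the half-life of the state. Below the threshold, the rate is $\sqrt T+\lambda^{1/3}T+\lambda T^{12/7}$. The algorithms repeat one arm, or one compound arm, for a long block and use its rewards to measure how the other arms move the state.

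## 1 INTRODUCTION

In advertising and recommendation systems, what a platform shows today changes how its users respond tomorrow. Hohnhold et al. (2015) documented one such effect, *ad blindness*: poor ads gradually lower the propensity to click on any ad, and good ads restore it. Khosravi et al. (2023) model this as *bandits with deterministically evolving states*. Each arm has an intrinsic reward and an end state, and each pull moves a hidden multiplier a fraction λ of the way to that end state. Regret is measured against the best sequence of arms.

A campaign may be over before the user has finished adapting. This is the regime λ = O(1/T), where the learner can neither reset the state nor wait for it to converge. Khosravi et al. obtain regret $\tilde O(\sqrt{KT})$ for $\lambda=\tilde O(T^{-2})$ and $O(T^{1/a})$ for $\lambda\approx T^{-a}$ with 1 < a < 2. Their general bound is of order $(K/\lambda)^{1/3}T^{2/3}$ for small λ, up to logarithms. None of these is sublinear at λ = Θ(1/T). We know of no published lower bound beyond the classical $\Omega(\sqrt{KT})$.

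Neighbouring models have seen recent progress. Liu and Jia (2026) show that the memory length enters the regret of linear bandits with memory (Clerici et al., 2023) only additively. Hwang et al. (2026) obtain $\tilde O(\sqrt T)$ regret for a fixed latent linear system. These guarantees are informative when old actions are forgotten well before the horizon. Here every action matters until the end.

Our starting point is the work of Agrawal and Tulabandhula (2020) on priming. They treat a mixture of two arms as one *compound arm* and repeat it in phases of growing length, which keeps the history-dependent factor in the reward predictable. Khosravi et al. also pair arms, at the opposite extreme λ ≈ 1.

**Our Results and Techniques:** Table 1 lists the rates. We allow unequal weights in a compound arm. The optimal plan then has only $O(K^2)$ pieces, so every phase contains one long block. Within a block the mean reward follows a two-parameter curve. A short burst of another arm shifts this curve, and the shift reveals that arm's end state.

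The threshold comes from the exchange rate between future state and present reward. If the horizon is shorter than the half-life, this rate falls steadily along the optimal plan. For longer horizons it can rise and then fall. An arm that is barely useful at the turning point then has a large effect on the correct first move.

| Evolution rate | Khosravi et al. (2023) | This work (upper and lower bound) |
|---|---|---|
| $T^{-a}$, 3/2 ≤ a < 2 | $T^{1/a}$ | $\sqrt T$ |
| $T^{-a}$, 15/14 ≤ a ≤ 3/2 | $T^{1/a}$ | $T^{1-a/3}$ |
| $T^{-a}$, 1 < a ≤ 15/14 | $T^{1/a}$ | $T^{12/7-a}$ |
| c/T, 0 < c < ln 2 | no sublinear bound | $T^{5/7}$ |
| c/T, c > ln 2 | no sublinear bound | $T^{3/4}$ |

*Table 1: Regret for fixed K ≥ 4, ignoring logarithmic factors.*

The exchange rate is built from the costate of the maximum principle (Pontryagin et al., 1962). The index in Section 4 is in the spirit of the marginal value rule of Charnov (1976). We prove what we need about both.

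## 2 PROBLEM DEFINITION

An instance $\theta=(r_j,b_j)_{j\le K}$ gives each arm an unknown intrinsic reward $r_j\in[0,1]$ and an unknown end state $b_j\in[0,1]$. The platform knows T and λ. As in Khosravi et al. (2023), the hidden state starts at $q_1=1$. In round t:

- The platform pulls an arm $J_t$.
- It observes a Bernoulli reward with mean $r_{J_t}q_t$.
- The state becomes $q_{t+1}=(1-\lambda)q_t+\lambda b_{J_t}$.

**Goal:** The regret $R_T$ is the largest expected reward of any sequence of T arms, minus the expected reward of the platform. We write $R_T^*$ for its minimax value.

**Time Scale:** Let $\gamma=1-\lambda$, $H=-1/\ln\gamma$ and $C=T/H$. Then $C\approx\lambda T$ and $\gamma^T=e^{-C}$, so C = ln 2 means that the horizon is one half-life. Let $\rho=\max_j r_j$, which we may take to be positive.

Fix $\kappa\in(0,1/10)$ and assume $0<C\le1/\kappa$. Constants may depend on κ, and T is large. The notation $\tilde O$ hides factors polynomial in K and ln T. A hat marks a quantity computed from an estimate $\hat\theta$, and $\hat\theta\ge\theta$ is meant coordinatewise.

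**Compound Arms:** A compound arm a mixes two arms i, j with weights w and 1 − w. Its u-th pull is i if $\lfloor wu\rfloor>\lfloor w(u-1)\rfloor$, and j otherwise. We write $(r_a,b_a)$ for the weighted average of the two arms. Single arms are included.

**Fluid Problem:** Give each round duration 1/H. A *control* a(s), for $s\in[0,C]$, takes values in the convex hull of the arms. Its state and value are given by
$$\dot y=b_a-y,\qquad y(0)=1,\qquad J(a)=\int_0^C r_a\,y\,ds.$$
Let $J^*$ be the optimal value. Lemma 4 shows that it is attained.

## 3 HORIZONS SHORTER THAN THE HALF-LIFE

Our algorithms produce T *scheduled* pulls and insert *extra* pulls among them. The platform plays the first T pulls of the combined sequence. Extra pulls serve two purposes.

- An initial *calibration* estimates the $r_j$ and discards clearly bad arms (Lemma 2).
- A *measured block* consists of ℓ pulls of one compound arm. It contains K + 1 equal windows, and n extra pulls of arm j are inserted between windows j and j + 1. It yields upper bounds on all the $b_j$ (Lemma 3).

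> **Algorithm 1**
>
> Set $n=\lceil T^{5/7}\rceil$ and calibrate. Set $\hat b_j=1$ and $\ell_j=1$ for every j. Repeat the following epoch.
>
> 1. Compute an optimal control $\hat\pi$ of $\hat\theta$ on all of [0, C].
> 2. In scheduled round t, pull $\hat\pi((t-1)/H)$.
> 3. On reaching a run in which an arm j is due for at least $2\ell_j$ pulls, play exactly $2\ell_j$ of them as a measured block. Double $\ell_j$, replace each $\hat b_i$ by the smaller of its old and new bounds, and end the epoch.

**Theorem 1.** *If $C\le\ln2-\kappa$, Algorithm 1 has*
$$R_T=\tilde O\big(\sqrt T+\lambda^{1/3}T+\lambda T^{12/7}\big).$$

The second term pays for learning the end states of the arms being played. The third pays for learning those of arms that are needed only later.

For real σ, let $\alpha(\sigma)=\max_j(r_j+\sigma b_j)$ and $\Delta_\sigma(a)=\alpha(\sigma)-r_a-\sigma b_a$. For an optimal control π with state x, define the costate and the *exchange rate* by
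$$p(s)=\int_s^C r_{\pi(u)}e^{s-u}du,\qquad \sigma(s)=p(s)/x(s).$$

**Lemma 1.** *Let $C\le\ln2-\kappa$.*

*(a) Almost everywhere, $\Delta_\sigma(\pi)=0$, $0\le\sigma\le\rho\min\{2C,1-\kappa\}$ and $\dot\sigma\le-\kappa\rho$. Hence π can be taken to use single arms only, each in at most one run.*

*(b) Every control satisfies $J^*-J(a)=O\big(\int_0^C\Delta_\sigma(a)\,ds\big)$.*

*(c) If $\hat\theta\ge\theta$, $\hat\rho\le2\rho$ and $\hat r_j-r_j+C\hat\rho(\hat b_j-b_j)\le\delta$ for all j, then $\sup_s|\hat\sigma-\sigma|=O(CK\delta)$.*

**Outline of the proof:** We have $\dot\sigma=(2p-\alpha)/x$, with $\alpha\ge\rho$ and $p\le\rho(1-e^{-C})$. So σ falls when C < ln 2. The other parts follow from an exact quadratic identity for J.

The next two lemmas hold throughout $C\le1/\kappa$, on an event of probability at least 1 − 1/T.

**Lemma 2.** *An extra pull of arm j costs at most $\rho-r_j+2C$. There is a calibration of total cost $\tilde O(\sqrt T+\lambda^{1/3}T)$ that keeps every arm with $r_j=\rho$ and every arm used by an optimal sequence. Each kept arm has $\rho-r_j\le2C+2\delta_r$ and receives an estimate $\hat r_j\in[r_j,r_j+\delta_r]$, where $\delta_r=\tilde O(T^{-1/2}+\lambda^{1/3})$.*

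**Lemma 3.** *A measured block of a compound arm a with $\hat r_a=\Omega(\hat\rho)$ and $\ell,n\le T$ gives estimates $\hat b_j\in[b_j,1]$ with known error bounds*
$$\hat\rho(\hat b_j-b_j)=\tilde O\Big(\delta_r+\frac Hn\sqrt{\hat\rho/\ell}\Big)\quad\text{for all }j.$$
*If a is a single arm, then also $\hat\rho(\hat b_a-b_a)=\tilde O(\delta_r+H\ell^{-3/2})$.*

Complete proofs of all statements are in the Appendix.

## 4 HORIZONS LONGER THAN THE HALF-LIFE

The exchange rate need not be monotone now, and the optimal plan may keep the state fixed with a compound arm. We therefore describe the plan as a function of the state.

**Benchmark Policy:** A *capped path* follows $\dot y=-(y-b_a)_+$ and earns $\int r_ay\,ds$. Let W(c, x) be the best reward of a capped path of duration c from state x > 0. The best rate for *holding* state y is
$$h(y)=\max\{r_ay:\ b_a\ge y\},$$
taken to be 0 if no such a exists. When one exists, a compound arm attains the maximum. Let $g(x)=\max_{y\le x}h(y)=\max_a r_a\min\{b_a,x\}$.

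For a *level* E > 0, define the *index* of an arm with $b_j<y$, and the *price*, by
$$I_j(y,E)=\frac{r_jy-E}{y-b_j},\qquad p_E(y)=\max\Big\{0,\max_{j:\,b_j<y}I_j(y,E)\Big\}.$$
The *E-descent* plays an arm of largest index for as long as the price is positive. For $E\ge g(x)$, let L(E, x) be its duration from x, and let $P(E,x)=\int_0^xp_E(y)\,dy$.

**Lemma 4.** *We have $W(c,x)=\min_{E\ge g(x)}\{cE+P(E,x)\}$. The smallest minimizer is*
$$E(c,x)=\min\{E\ge g(x):L(E,x)\le c\}.$$
*An optimal path is the descent at this level, with any spare time spent holding a state where h = g(x). It has $O(K^2)$ pieces. Moreover $J^*=W(C,1)$, and for any minimizer E at (C, 1) and any control,*
$$J^*-J(a)\ge\int_0^C\big[E-r_ay+p_E(y)(y-b_a)\big]ds,\tag{1}$$
*where the integrand is nonnegative.*

An estimated plan may hurry past a state at which the true plan would linger. We guard against this by lowering the level whenever the estimate says that time is cheap.

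**Plan for a Phase:** We are given $\hat\theta\ge\theta$ with
$$\hat r_j-r_j+\hat\rho(\hat b_j-b_j)\le\delta\quad\text{for all }j,\tag{2}$$
a state $x\ge e^{-C}$, a remaining time $c\le C$ and a duration $\tau\le c$. Let $B=O(K\delta)$ be the constant in Lemma 6 below. Put $\eta=B/\sqrt\tau$ and $\hat E=\hat E(c,x)$. The plan is the following capped path of $\hat\theta$, run for time τ.

1. If $\eta>\hat E/2$, play an arm of largest $\hat r_j$.
2. Otherwise, if $\hat L(\hat E+\eta,x)>c-\tau$, follow the optimal path of Lemma 4.
3. Otherwise, follow the $(\hat E-\eta)$-descent. On reaching a state y with $\hat h(y)\ge\hat E-\eta$, hold it.

> **Algorithm 2**
>
> Set $n=\lceil T^{3/4}\rceil$ and calibrate. Play a measured block of n extra pulls of an arm of largest $\hat r_j$. Phase k = 1, 2, … has $t_k=2^kn$ scheduled rounds, or all that remain. In each phase:
>
> 1. Take $\hat\theta$ and δ from the latest measured block.
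> 2. Let x be the state that the scheduled pulls so far would produce under $\hat\theta$.
> 3. Play the plan above, making its longest piece a measured block.

**Theorem 2.** *If $1/2\le C\le1/\kappa$, Algorithm 2 has $R_T=\tilde O(T^{3/4})$.*

The main step bounds the loss of one phase.

**Lemma 5.** *If the plan earns $\hat R$ and ends at x′ under $\hat\theta$, then*
$$W(c,x)\le\hat R+W(c-\tau,x')+O(K\delta\sqrt\tau).$$
*The plan has $O(K^2)$ pieces, and each uses a compound arm with $\hat r_a=\Omega(\hat\rho)$.*

**Outline of the proof:** Stop the true optimal path when it reaches x′. The two paths then differ only in the time they have left, and the next lemma prices that difference.

**Lemma 6.** *Assume $\hat\theta\ge\theta$ and (2). Fix x and let $D(c)=\hat W(c,x)-W(c,x)$. For $c,c'\le C$ we have $|D(c)-D(c')|\le B\sqrt{|c-c'|}$, where $B=O(K\delta)$.*

**Outline of the proof:** The sensitivity of W to an arm is governed by the time spent on that arm. Switching states are roots of quadratics, so these times are Hölder continuous with exponent 1/2.

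## 5 LOWER BOUNDS

**Theorem 3.**

*(a) If K ≥ 3 and $C\le\ln2-\kappa$, then $R_T^*=\Omega(\sqrt T+\lambda^{1/3}T+\lambda T^{12/7})$.*

*(b) If K ≥ 4 and $\ln2+\kappa\le C\le1/\kappa$, then $R_T^*=\Omega(T^{3/4})$.*

**Corollary 1.** *Fix K ≥ 4 and c > 0, and let λ = c/T. Then $R_T^*=\tilde\Theta(T^{5/7})$ if c < ln 2, and $R_T^*=\tilde\Theta(T^{3/4})$ if c > ln 2.*

The main constructions share one pattern. Arms 1 and 2 are almost tied at the start. The correct choice depends on the end state of another arm, which is expensive to pull early.

**Lemma 7.** *Let $\theta^\pm$ have O(1) distinct arms, all $r_j\in[\frac14,\frac12]$, all $b_j\in[0,\frac14]$, and $b_2-b_1=\Omega(1)$. Suppose they differ only in the $b_j$ with j ≥ 3, and by O(ζ). Let $E_*$, η and Γ ≤ 1 satisfy $\eta=o(\min\{\Gamma,C\})$, $\eta^2H\to\infty$ and $g^\pm(1)<E_*-\eta$. Assume that:*

1. *in $\theta^-$, at $(y,E)=(1,E_*)$, we have $I_1=I_2$ and $I_j\le I_1-\Omega(\Gamma)$ for j ≥ 3;*
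2. *$L^-(E_*-\eta,1)=C<L^+(E_*+\eta,1)$;*
3. *$\eta^5\zeta^2H=O(\Gamma^2)$.*

*Then every algorithm has regret $\Omega(\eta^2H)$ on $\theta^-$ or on $\theta^+$.*

## 6 CONCLUSION

We determined how the minimax regret depends on T and λ when the user's state does not settle, and found a jump at one half-life. Several questions remain. The dependence on K in our upper bounds is polynomial but not optimized. We have not resolved the window C = ln 2 + o(1), or the rates with fewer arms than Theorem 3 requires. Unknown λ and other initial states are further natural directions.

## A APPENDIX

### A.1 PRELIMINARIES

**Concentration.** Freedman (1975) shows that m martingale differences, bounded by 1 and with conditional variances at most ρ, have a sum exceeding z in absolute value with probability at most $2\exp(-z^2/(2m\rho+2z/3))$.

We may assume K ≤ T, and we analyze the combined sequence as if all its $\tilde O(T)$ pulls were played. Take a union bound over all stretches of m consecutive pulls, and over the first m pulls of each arm. With probability at least 1 − 1/T, each such reward sum is within $O(\sqrt{\rho m\ln T}+\ln T)$ of the sum of its means. The upper bounds are proved on this event. Its complement adds at most 1 to the regret.

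**Testing.** The Bretagnolle–Huber inequality states that $\mathbb P(A)+\mathbb Q(A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb Q)}$ for every event A (Lattimore and Szepesvári, 2020, Theorem 14.2).

**Rounding.** A sequence of arms is a control whose state equals $q_t$ at the start of round t. Its expected reward is within $\lambda T\le C$ of HJ.

Within a block of a compound arm, the partial sums of $b_{J_t}-b_a$ and of $r_{J_t}-r_a$ lie in [−1, 1]. Summation by parts shows that the state stays within O(λ) of the state produced by an ideal arm $(r_a,b_a)$. It also shows that the total mean reward over any stretch is within O(1) of the ideal one. So a control with N such pieces can be played with state error O(Nλ) and total reward error O(N).

### A.2 OPTIMAL BENCHMARKS

**Proof of Lemma 4.** Suppose $h(y)\le E$. If ρy > E, an arm with $r_j=\rho$ must have $b_j<y$. Thus $p_E(y)>0$ exactly when y > E/ρ. We claim that
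$$r_ay-p_E(y)(y-b_a)\le E\quad\text{for every mixture }a,\tag{3}$$
with equality for the arm that the descent plays.

By linearity it suffices to check single arms j. If $b_j<y$, this is the definition of the price. If $b_j\ge y$ and the price is zero, it follows from $r_jy\le h(y)$. Otherwise, mix j with the played arm so that $b_a=y$. The left side of (3) is at most E at this mixture and equals E at the played arm. Since j has positive weight, it is at most E at j.

We record three facts for later use.

- **(F1)** By (3), the played arm maximizes $r+\sigma b$ at $\sigma=p_E(y)/y$. A larger ratio selects an arm with b no smaller and r no larger. In particular, lowering the level never speeds up the descent at any state.
- **(F2)** If $E\ge g(x)$ and arm j is played, the price is $p=r_j-(E-r_jb_j)/(y-b_j)\le r_j$, and $\dot p=-(r_j-p)$.
- **(F3)** Suppose two arms with $b_i<b_j<y$ lie on the line $r=\alpha-\sigma b$, and let $G(y)=\alpha y-\sigma y^2-E$. Each has index $\sigma y+G(y)/(y-b)$, so
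$$I_j-I_i=\frac{(b_j-b_i)\,G(y)}{(y-b_i)(y-b_j)}.$$

By (F3), distinct arms tie at no more than two states. Hence a descent has $O(K^2)$ pieces.

For $E\ge g(x)$, integrating (3) along a capped path bounds its reward by $cE+P(E,x)$. The function P(·, x) is convex with right derivative −L(·, x). Since ties occur at finitely many states, it is continuously differentiable for E > g(x). This identifies the smallest minimizer and shows that L = c there unless E = g(x).

In that last case, a state $y\le x$ with h(y) = g(x) has y ≥ E/ρ, so the descent passes through it. Holding it earns E per unit time. By the equality in (3), the stated path earns exactly $cE+P(E,x)$.

When x = 1, (3) holds at all states. For any control, $\int p_E(y)(y-b_a)ds\le P(E,1)$, which gives (1) with W(C, 1) in place of $J^*$. Removing the cap can only raise the state, so $J^*=W(C,1)$ and it is attained. ∎

We will also use the following consequences.

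- W is concave in c, and every minimizer E is a supergradient.
- E(c, x) is nondecreasing in x, because g and L are.
- $E(c,x)\ge\rho xe^{-c}$, because $L(E,x)\ge\ln(\rho x/E)$.
- W is ρ-Lipschitz in c. It is nondecreasing and cρ-Lipschitz in x, as one sees by running the same control from two states.

**Proof of Lemma 1.** (a) The derivative of J at π in the direction of a control a is $\int[(r_a-r_\pi)x+p(b_a-b_\pi)]ds$. It is nonpositive for every a, so $\Delta_\sigma(\pi)=0$ almost everywhere. From $\dot p=p-r_\pi$ and $\dot x=b_\pi-x$ we get
$$\dot\sigma=\big(2p-\alpha(\sigma)\big)/x.\tag{4}$$
Now $1\ge x\ge e^{-C}\ge(1+\kappa)/2$, $p\le\rho(1-e^{-C})$ and $\alpha\ge\rho$. These give $\dot\sigma\le-\kappa\rho$ and $\sigma\le\rho(e^C-1)\le\rho\min\{2C,1-\kappa\}$.

For (b) and (c) we need two tools. Let ψ be any Lipschitz function with ψ(C) = 0 and $\dot\psi\le-\kappa\rho$, and let $k=\psi-\dot\psi/2>0$. For a control a with state y,
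$$r_ay=\alpha(\psi)y-y\Delta_\psi(a)-\psi y(y+\dot y).$$
Integrating the last term by parts and completing the square gives
$$J(a)=\text{const}-\int y\,\Delta_\psi(a)\,ds-\int k\Big(y-\frac{\alpha(\psi)}{2k}\Big)^2ds,\tag{5}$$
where the constant does not depend on a.

Next, let β be the right derivative of α. It is nondecreasing with values in [0, 1]. For z > 0, convexity and $\alpha(\psi\pm z)\ge r_a+(\psi\pm z)b_a$ give
$$z|b_a-\beta(\psi)|\le\Delta_\psi(a)+z\big(\beta(\psi+z)-\beta(\psi-z)\big).$$
The last term integrates over time to at most $2z^2/(\kappa\rho)$. Optimizing z, we obtain for every time interval $\mathcal I$
$$\Big(\int_{\mathcal I}|b_a-\beta(\psi)|\,ds\Big)^2\le\frac8{\kappa\rho}\int_{\mathcal I}\Delta_\psi(a)\,ds.\tag{6}$$

(b) Take ψ = σ. By (4), $k=\alpha/(2x)=O(\rho)$, and both integrals in (5) vanish for π. Also $|y-x|\le\int|b_a-\beta(\sigma)|ds$. The claim now follows from (5) and (6).

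(c) Let $\varepsilon=K\delta/\rho$. If ε ≥ 1, the claim follows from (a), so assume ε < 1. On $[0,2C\hat\rho]$, the function $\hat\alpha-\alpha$ has values in [0, 2δ] and at most 2K linear pieces. Its total variation is therefore at most 4Kδ. Since $\hat\sigma$ falls at rate at least κρ,
$$\int|\hat\beta(\hat\sigma)-\beta(\hat\sigma)|\,ds=O(\varepsilon).\tag{7}$$

Apply (5) in θ with $\psi=\hat\sigma$. Here $k=\hat\alpha/(2\hat x)=O(\rho)$, and $\alpha/(2k)=\hat x\alpha/\hat\alpha$ is within O(ε) of $\hat x$. Let π° be a control with $\Delta_{\hat\sigma}(\pi^\circ)=0$. By (7), its state is within O(ε) of $\hat x$. Since $J(\pi)\ge J(\pi^\circ)$, (5) gives
$$\int\Delta_{\hat\sigma}(\pi)\,ds=O(C\rho\varepsilon^2).$$
Then (6) and (7) give $\int|b_\pi-\hat b_{\hat\pi}|ds=O(\varepsilon)$, so $|x-\hat x|=O(\varepsilon)$.

Finally, $r_\pi=\alpha(\hat\sigma)-\hat\sigma b_\pi-\Delta_{\hat\sigma}(\pi)$ and $\hat r_{\hat\pi}=\hat\alpha(\hat\sigma)-\hat\sigma\hat b_{\hat\pi}$. Hence
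$$|p-\hat p|\le\int|r_\pi-\hat r_{\hat\pi}|\,ds=O(C\rho\varepsilon).$$
As $p=O(C\rho)$ and $x,\hat x\ge1/2$, we get $|\sigma-\hat\sigma|=O(C\rho\varepsilon)=O(CK\delta)$. ∎

### A.3 PROOFS OF THE UPPER BOUNDS

**Proof of Lemma 2.** Insert a pull of j into a sequence of length T and delete the last pull. The new pull earns at least $r_j-C$, and the deleted one earned at most ρ. The state at each later pull changes by at most λ. The total cost is at most $\rho-r_j+2C$, and this bound can be applied repeatedly.

Calibration is successive elimination (Even-Dar et al., 2006) with $n_0=\lceil\min\{T,\lambda^{-2/3}\}\rceil$ sweeps through the kept arms. After u sweeps, each empirical mean is within
$$\varepsilon_u=O\big(\sqrt{\ln T/u}+\ln T/u\big)+K\lambda u=\tilde O(u^{-1/2})$$
of $r_j$. Discard an arm when its mean is more than $2\varepsilon_u+2C$ below the largest mean.

A discarded arm has $\rho-r_j>2C$. This forces C < 1/2, so all states within the horizon exceed 1/2. Replacing one of its pulls by an arm with reward ρ gains more than C at once and loses at most C later. So no optimal sequence uses it.

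An arm that survives sweep u has $\rho-r_j\le2C+4\varepsilon_u$. The total cost is thus $\tilde O(Cn_0+\sqrt{n_0})=\tilde O(\lambda^{1/3}T+\sqrt T)$. Let $\hat r_j$ be the final mean plus $\varepsilon_{n_0}$, capped at 1, and let $\delta_r=2\varepsilon_{n_0}$. ∎

From now on the upper-bound proofs consider only the kept arms.

**Proof of Lemma 3.** Each window has 2m pulls, where $m=\lfloor\ell/(2K+2)\rfloor$. If $\hat\rho m<1$, the choice $\hat b_j=1$ satisfies both bounds, because H/n and H/ℓ are Ω(1). So assume $\hat\rho m\ge1$.

In a window starting from state q, the ideal means are $z_u=r_ab_a+r_a(q-b_a)\gamma^u$ for $0\le u<2m$. Let $Z_1,Z_2$ be their averages over the two halves. By A.1, the empirical averages estimate these within $\varepsilon=\tilde O(\sqrt{\hat\rho/\ell})$. With $\bar\gamma=m^{-1}\sum_{u<m}\gamma^u$,
$$z_0=Z_1+\frac{1-\bar\gamma}{\bar\gamma(1-\gamma^m)}(Z_1-Z_2),\qquad z_{2m}=Z_2-\frac{\gamma^m(\bar\gamma-\gamma^m)}{\bar\gamma(1-\gamma^m)}(Z_1-Z_2).$$
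Both fractions are at most $1/\bar\gamma\le e^C$. So we know $r_a$ times the state, within O(ε), at both ends of every window.

Across the n pulls of arm j,
$$r_aq_{\rm after}=\gamma^nr_aq_{\rm before}+(1-\gamma^n)r_ab_j.$$
This determines $r_ab_j$ within O(εH/n). Likewise, $r_ab_a=(Z_2-\gamma^mZ_1)/(1-\gamma^m)$ is determined within O(εH/m).

Given an estimate Y of $r_ab_j$ with error at most ε′, set $\hat b_j=\min\{1,(Y+\varepsilon'+\delta_r)/\hat r_a\}$. Then $\hat b_j\ge b_j$ and $\hat r_a(\hat b_j-b_j)\le2\varepsilon'+\delta_r$. If there are two bounds for one arm, keep the smaller. ∎

**Proof of Theorem 1.** If $\rho<\delta_r$, the regret is at most $T\delta_r$. So assume $\rho\ge\delta_r$, which gives $\hat\rho\le2\rho$.

There are O(K ln T) epochs. By Lemma 2, the extra pulls cost $\tilde O(\sqrt T+\lambda^{1/3}T+Cn)$ in total. By Lemma 1(a), every arm played by $\hat\pi$ has $\hat r_j\ge\hat\rho-\hat\sigma\ge\kappa\hat\rho$, so Lemma 3 applies. With $\ell=\max_j\ell_j$, every epoch starts with
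$$\hat\rho(\hat b_j-b_j)=\tilde O\Big(\delta_r+\min\Big\{1,\ H\ell_j^{-3/2},\ \frac Hn\sqrt{\rho/\ell}\Big\}\Big).\tag{8}$$
Lemma 1(c) then gives
$$\eta:=\sup_s|\hat\sigma-\sigma|=\tilde O\Big(C\delta_r+\frac{CT}n\sqrt{\rho/\ell}\Big).\tag{9}$$

By Lemma 1(b), it suffices to bound HQ in each epoch, where $Q=\int\Delta_\sigma(\hat\pi)ds$ over the epoch. Rounding the runs to whole rounds adds only O(K) to HQ.

Let $j=\hat\pi(s)$. Optimism gives
$$\Delta_{\hat\sigma}(j)\le\hat\alpha(\hat\sigma)-r_j-\hat\sigma b_j\le\delta_r+2C\hat\rho(\hat b_j-b_j).$$
Arm j has at most $2\ell_j$ scheduled pulls in the epoch, and $\min\{\ell_j,H\ell_j^{-1/2}\}\le H^{2/3}$. So by (8),
$$H\int\Delta_{\hat\sigma}(\hat\pi)\,ds=\tilde O(T\delta_r+CH^{2/3})=\tilde O(\sqrt T+\lambda^{1/3}T).$$

Convexity gives $\Delta_\sigma(j)\le\Delta_{\hat\sigma}(j)+\eta|\beta(\sigma)-b_j|$. The integral of $|\beta(\sigma)-b_j|$ over the epoch is O(Kℓ/H). By (6) it is also $O(\sqrt{Q/\rho})$. Solving for Q,
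$$HQ=\tilde O\Big(\sqrt T+\lambda^{1/3}T+\min\{\ell\eta,\ H\eta^2/\rho\}\Big).$$
If the first term of (9) is the larger one, then $\ell\eta=\tilde O(T\delta_r)$. Otherwise the minimum is, up to hidden factors, at most
$$C\min\Big\{\frac{T\sqrt\ell}n,\ \frac{T^3}{n^2\ell}\Big\}\le CT^{5/3}n^{-4/3}\le CT^{5/7}.$$
Since $CT^{5/7}=O(\lambda T^{12/7})$, summing over epochs proves the theorem. ∎

**Proof of Lemma 6.** We suppress x. Steps 1 and 2 concern a single instance, with identical arms merged.

Fix levels g < E < E′ and let $\Lambda=L(E)-L(E')$. Let $S_j(E)$ be the set of states $y\le x$ at which arm j has the largest index and that index is positive. The time spent on j is $\mu_j(S_j(E))$, where $\mu_j(dy)=dy/(y-b_j)$. For arms with $b_j<x$, put $e_j=E-r_jb_j$ and $e_j'=E'-r_jb_j$. Both are positive.

*Step 1: if $S_j(E')$ is nonempty, then $\ln(e_j'/e_j)\le\Lambda$.*

Take $y\in S_j(E')$ and let $p=p_{E'}(y)$. The price is continuous, and strictly increasing where positive, so there is a state z < y with $p_E(z)=p$. Split the E-descent at y and at z, and apply (F1) to each part.

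- From x to y, it takes at least as long as the E′-descent.
- After z, its price falls from p to 0, as the price of the E′-descent does after y. At equal prices it is at a lower state, so its r is no larger. By (F2) it again takes at least as long.
- Between y and z, its ratio of price to state exceeds p/y, so its arms have $b\ge b_j$. Thus $z>b_j$, and this part lasts at least $\ln\frac{y-b_j}{z-b_j}$.

Finally, $I_j(z,E)\le p=I_j(y,E')$ rearranges to $\frac{y-b_j}{z-b_j}\ge e_j'/e_j$.

*Step 2: $\mu_j\big(S_j(E)\triangle S_j(E')\big)=O(\Lambda+\sqrt\Lambda)$ for every j.*

Let $N_j$ be the interval of σ ≥ 0 at which j maximizes $r+\sigma b$. By (3), a state $y\in(b_j,x]$ lies in $S_j(E)$ exactly when $I_j(y,E)/y$ is positive and lies in $N_j$. So each y in the symmetric difference satisfies $I_j(y,E')\le\sigma y\le I_j(y,E)$ for an endpoint σ of $N_j$. With $v=y-b_j$, this reads
$$\sigma v+e_j/v\ \le\ r_j-\sigma b_j\ \le\ \sigma v+e_j'/v.$$
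Hence $\ln(\sigma v+e_j/v)$ lies in a fixed interval of length $\Lambda_j=\ln(e_j'/e_j)$.

In the variable ln v, the measure $\mu_j$ is Lebesgue measure. For σ = 0 the function has slope −1, so the preimage has measure at most $\Lambda_j$. For σ > 0 it is a translate of ln cosh, which is superadditive on [0, ∞). The preimage then has measure at most
$$2\operatorname{arccosh}(e^{\Lambda_j})\le2\big(\Lambda_j+\sqrt{2\Lambda_j}\big).$$

If $S_j(E')$ is nonempty, Step 1 finishes the argument. If only $S_j(E)$ is nonempty, let $E_j$ be the supremum of the levels in [E, E′] at which $S_j$ is nonempty. Step 1 gives $\ln((E_j-r_jb_j)/e_j)\le\Lambda$. This suffices if $E_j=E'$. Otherwise, apply the bound above with E′ replaced by levels decreasing to $E_j$, at all of which $S_j$ is empty.

*Step 3: interpolation.*

Let $\theta_u=(1-u)\theta+u\hat\theta$. By (2), $g_u$ is δ-Lipschitz in u. For ξ > 0 let
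$$W_u^\xi(c)=\min_{z\ge\xi}\{c(g_u+z)+P_u(g_u+z)\}.$$
This is within cξ of $W_u(c)$. At these levels every positive index has denominator at least ξ. So the prices are uniformly Lipschitz in u and in the level, and $W_u^\xi$ is Lipschitz in u.

Except at finitely many u, two arms of $\theta_u$ coincide only if they coincide for all u. At the remaining u, dominated convergence shows that $P_u(E)$ is differentiable in (u, E), with
$$\partial_uP_u(E)=\sum_j\int_{S_j(E)}\big[(\hat r_j-r_j)y+(\hat b_j-b_j)I_j(y,E)\big]\mu_j(dy).\tag{10}$$
A minimum is touched from above by the function attaining it. So for almost every u,
$$\partial_uW^\xi_u(c)=\partial_uP_u(E)+\big(c-L_u(E)\big)\,\partial_ug_u,$$
where the minimizing level E satisfies $L_u(E)=\min\{c,L_u(g_u+\xi)\}$.

Let c > c′, with minimizing levels E ≤ E′. Then $\Lambda\le c-c'$, and the second terms of the two derivatives differ by at most δ(c − c′).

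By (F2), the integrand in (10) is at most δ. By Step 2, the symmetric differences contribute $O(K\delta(\Lambda+\sqrt\Lambda))$ to the change in (10). On $S_j(E)\cap S_j(E')$ we have $y-b_j\ge e_j'/r_j$. There the index changes by at most $r_j(e_j'-e_j)/e_j'\le\hat\rho\Lambda$, by Step 1. These sets have total measure at most C, so they contribute O(δΛ).

Since $c-c'=O(1)$, the two derivatives differ by $O(K\delta\sqrt{c-c'})$. Integrate over u and let ξ → 0. ∎

**Proof of Lemma 5.** Note that $\eta\tau=O(K\delta\sqrt\tau)$ and $\hat E\ge\hat\rho e^{-2C}$. The count of pieces follows from (F3).

In case 1, $\rho\le\hat\rho=O(\eta)$ and $x-x'\le\tau$. The Lipschitz properties of W give the claim.

Let $E_0=\hat E$ in case 2 and $E_0=\hat E-\eta$ in case 3. Let $\bar x$ be the state of the optimal path of $\hat\theta$ at time τ. In case 2, $x'=\bar x$.

In case 3, $x'\ge\bar x$. Indeed, by (F1) the plan descends no faster than the optimal path, and it cannot pass a state at which the optimal path holds. In particular, its descent does not run out before time τ.

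In both cases the plan always earns at rate at least $E_0\ge\hat E/2$, which gives $\hat r_a=\Omega(\hat\rho)$. By the equality in (3),
$$\hat R\ge\tau E_0+\int_{x'}^x\hat p_{E_0}(y)\,dy.$$

Every $y\in(x',x]$ has $\hat h(y)\le E_0$. By (3) and $\theta\le\hat\theta$, the true parameters satisfy $r_ay-\hat p_{E_0}(y)(y-b_a)_+\le E_0$ at these states. Let $s_0$ be the first time that the true optimal path from (c, x) reaches x′, with $s_0=c$ if it never does. Then
$$W(c,x)\le s_0E_0+\int_{x'}^x\hat p_{E_0}(y)\,dy+W(c-s_0,x').$$
Put $f(s)=\hat E(c-s,x')-E_0$. Since levels are the slopes of $\hat W$, Lemma 6 gives
$$W(c,x)-\hat R-W(c-\tau,x')\le-\int_\tau^{s_0}f(s)\,ds+B\sqrt{|s_0-\tau|}.\tag{11}$$

We claim that f ≤ 2η for s ≤ τ, that f ≥ 0 for s > τ, and that f ≥ η for s > 2τ.

The remainder of the optimal path of $\hat\theta$ shows that $\hat E$ is a minimizer at $(c-\tau,\bar x)$. Therefore $\hat E(c-s,\bar x)$ is at most $\hat E$ for s ≤ τ and at least $\hat E$ for s > τ.

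- In case 2 this gives the first two claims. By (F1), the $(\hat E+\eta)$-descent spends at most τ above x′. So $\hat L(\hat E+\eta,x')>c-2\tau$, which gives the third.
- In case 3, $\hat L(\hat E+\eta,x')\le\hat L(\hat E+\eta,x)\le c-\tau$ gives the first claim. Since $x'\ge\bar x$, we have f ≥ η for all s > τ.

If $s_0\le2\tau$, the right side of (11) is at most 3ητ. If $s_0>2\tau$, it is at most $-\eta(s_0-2\tau)+\eta(s_0-\tau)=\eta\tau$. ∎

**Proof of Theorem 2.** Here H = Θ(T) and $\delta_r=\tilde O(T^{-1/3})$. The extra pulls cost $\tilde O(n)$, so it suffices to analyze the scheduled sequence on its own.

Let $q^{(k)}$ be its true state at the start of phase k, let $c_k$ be the remaining time, and let $\tau_k=t_k/H$. The preceding measured block has length $\Omega(t_k/K^2)$. By Lemma 3, (2) holds with
$$\delta_k=\tilde O\big(\delta_r+H/(n\sqrt{t_k})\big).$$

Fewer than $t_k$ scheduled rounds have passed, so $q^{(k)}\le x\le q^{(k)}+\tau_k\delta_k/\hat\rho$. A capped path lies below the uncapped one. Hence, during the phase, the true state is at least the planned state minus $2\tau_k\delta_k/\hat\rho+\tilde O(\lambda)$.

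Let $X_k$ be the total mean reward of the phase. Lemma 5, with the monotonicity and Lipschitz property of W in the state, gives
$$HW(c_k,q^{(k)})\le X_k+HW(c_{k+1},q^{(k+1)})+\tilde O\big(H\delta_k\sqrt{\tau_k}+1\big).$$
The error term is $\tilde O(T\delta_r+H^{3/2}/n)=\tilde O(T^{3/4})$. Sum over the O(ln T) phases and use $W(C,1)=J^*$. ∎

### A.4 PROOFS OF THE LOWER BOUNDS

**Proof of Lemma 7.** By condition 2, $E_*-\eta$ is a minimizing level for $\theta^-$, and the minimizing level for $\theta^+$ exceeds $E_*+\eta$. For an arm with $b_j<y$, the integrand of (1) is $(y-b_j)(p_E-I_j)$.

Near y = 1, the difference $I_2-I_1$ decreases in E at rate Ω(1), and all indices have bounded derivatives. Take $m=\Theta(\eta H)$ with a small constant, so that the state falls by only a small multiple of η in the first m rounds. In those rounds the integrand of (1) is:

- Ω(η) for arm 2 in $\theta^+$;
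- Ω(η) for arm 1 in $\theta^-$;
- Ω(Γ) for arms j ≥ 3 in $\theta^-$.

Let $n=\lceil\eta m/\Gamma\rceil\le m/4$. Stop after m rounds or after n pulls of arms j ≥ 3, whichever comes first. Until then, on any common history, the mean rewards under $\theta^\pm$ differ by O(λnζ) and are bounded away from 0 and 1. By the chain rule, the stopped histories have KL divergence
$$O(m\lambda^2n^2\zeta^2)=O(\eta^5\zeta^2H/\Gamma^2)=O(1).$$

Let A be the event that arm 2 is pulled at least m/2 times before stopping. By (1) and A.1, the regret in $\theta^+$ is Ω(ηm) − O(1) on A. On $A^c$ there are either n pulls of arms j ≥ 3 or at least m/4 pulls of arm 1, so the same bound holds in $\theta^-$. The Bretagnolle–Huber inequality completes the proof. ∎

**Proof of Theorem 3.** Any further arms are copies of the last arm listed. We write L(E) for L(E, 1). Below, ω is a small constant depending on κ. When all $b_j=O(\omega)$ and ρ = 1/2, we have g(1) = O(ω). For levels E ≤ 1/2 bounded away from zero, we also have
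$$\ln\tfrac1{2E}\le L(E)\le(1+O(\omega))\ln\tfrac1{2E}.\tag{12}$$
Since ties occur at finitely many states, L is continuous in the level and in the parameters of distinct arms.

*Part (a), first two terms.* Taking all $b_j=1$ gives an ordinary bandit, and hence the classical bound $\Omega(\sqrt T)$.

For the second term we may assume $\lambda\ge T^{-3/2}$. Let all $r_j=1/2$. Let either arm 1 or arm 2 have end state 1, and let all other end states be 0. In the first $m=\lfloor\lambda^{-2/3}/2\rfloor\le T/2$ rounds, the KL divergence between the two instances is $O(\lambda^2m^3)=O(1)$. So in one of them, with constant probability, at least half of these pulls have end state 0. Such a pull in round t costs $(1-\gamma^{T-t})/2=\Omega(C)$. The regret is $\Omega(Cm)=\Omega(\lambda^{1/3}T)$.

*Part (a), third term.* We may assume $C\ge T^{-1/14}$, since otherwise the second term dominates. Set $\zeta=T^{-1/7}/C=o(1)$, $\Gamma=C$ and $\eta=\omega'\zeta C^2$, where ω′ is a sufficiently small constant. Given $E_*$, put $u=\frac12-E_*$ and define
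$$(r_1,b_1)=\big(\tfrac12-\tfrac{\omega u}2,\ \omega\big),\qquad(r_2,b_2)=(r_1-\omega\sigma_1,\ 2\omega),\qquad r_3=\tfrac12,$$
where
$$\sigma_1=I_1(1,E_*)=u+\frac{\omega u}{2(1-\omega)}.$$
Let $b_3=\zeta$ in $\theta^-$ and $b_3=0$ in $\theta^+$.

By (12) and continuity, we can choose $E_*$ so that $L^-(E_*-\eta)=C$ and $\ln\frac1{2(E_*-\eta)}\in[C/2,C]$. Then u = Θ(C) and $E_*\ge(1+\kappa)/4$. Condition 1 follows from (F3) and $I_3(1,E_*)=u/(1-\zeta)$.

For arms 1 and 2 at level $E_*$, the quadratic of (F3) has roots 1 and $E_*/\sigma_1>1$. Its slope at 1 is $E_*-\sigma_1=\Omega(1)$. For arms 3 and 1, the quadratic has slope Ω(1) on all of [0, 1], and it has one root there.

So at levels within η of $E_*$, the descent uses arm 2 only within O(η) of state 1, then arm 1, and then arm 3. The switching states and the final state 2E are O(1)-Lipschitz in E. Hence so is $L^+$.

Now fix $E=E_*-\eta$. By (F2), $L(E)=\int_0^{p_E(1)}dp/(r-p)$, where r belongs to the arm played at price p. The upper limit is the same in both instances.

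In $\theta^+$, the switch from arm 1 to arm 3 occurs at a state y with price uy/2 = Θ(u). Raising $b_3$ to ζ raises $I_3$ there by Ω(ζu). As indices have bounded slopes, the switching state rises by Ω(ζu). Since $\partial_yI_1=\Omega(1)$, the switching price also rises by Ω(ζu).

On this range of prices, $\theta^+$ plays arm 1 while $\theta^-$ plays arm 3, and $r_3-r_1=\Theta(u)$. At all other prices the value of r is the same. Thus
$$L^+(E_*-\eta)\ge C+\Omega(\zeta C^2).$$
Raising the level by 2η lowers $L^+$ by O(η), so condition 2 holds for small ω′.

Condition 3 holds because $\eta^5\zeta^2H/C^2=O(\zeta^7C^7T)=O(1)$. Lemma 7 gives regret $\Omega(\eta^2H)=\Omega(CT^{5/7})=\Omega(\lambda T^{12/7})$.

*Part (b).* Set $d=T^{-1/16}$, $\zeta=d^3$, Γ = 1 and $\eta=\omega'd^2$. Let $E_*$ range over the levels with $\ln\frac1{2(E_*-\eta)}\in[C-\kappa/2,C]$. Because $\ln2+\kappa\le C\le1/\kappa$, these levels lie in a fixed compact subset of (0, 1/4). Define
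$$\sigma_1=\tfrac12-E_*,\qquad\bar\sigma=\frac1{16E_*},\qquad\sigma_2=\frac{\sigma_1+\bar\sigma}2.$$
Note that $\bar\sigma-\sigma_1=(\frac14-E_*)^2/E_*=\Omega(1)$. Take
$$(r_1,b_1)=(\tfrac12,0),\qquad(r_2,b_2)=(r_1-\omega\sigma_1,\ \omega),\qquad(r_3,b_3)=(r_2-\omega\sigma_2,\ 2\omega).$$

At level $E_*$, the quadratic for arms 1 and 2 has simple roots $E_*/\sigma_1\in(2E_*,1)$ and 1. As ω → 0, the quadratic for arms 2 and 3 tends to $y/2-\sigma_2y^2-E_*$. Its two roots are simple, lie strictly between the previous two, and enclose $4E_*$.

So for small ω the descent plays arms 2, 3, 2, 1 in that order. Its duration $L_0(E)$ is O(1)-Lipschitz near $E_*$, and $I_3\le I_1-\Omega(1)$ at state 1. By (12) and continuity, choose $E_*$ with $L_0(E_*-\eta)=C$.

Let $\sigma_3=\max_yI_3(y,E_*)/y$, attained at $y_c$. As ω → 0, $\sigma_3\to\bar\sigma$ and $y_c\to4E_*$, so arm 3 is strictly best near $y_c$. The line $r=\alpha-\sigma_3b$ through arm 3 has the quadratic
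$$G(y)=-\sigma_3(y-y_c)^2-(E-E_*).$$
In $\theta^\pm$, add the arm
$$(r_4,b_4)=(r_3-\sigma_3d,\ b_3+d\pm d^3).$$

Consider states at which $I_4$ is positive. Without the term $\pm d^3$, (F3) gives $I_4-I_3=\Theta(d)\,G(y)$. The term $\pm d^3$ moves $I_4$ in the direction of its sign, and by $\Theta(d^3)$ near $y_c$.

- In $\theta^-$ at level $E_*-\eta$, G is positive only near $y_c$, and it is at most η. For small ω′, arm 4 is therefore never played, and $L^-(E_*-\eta)=C$.
- In $\theta^+$ at level $E_*+\eta$, arm 4 is played on an interval around $y_c$ of length Ω(d), uniformly for small ω′. There it is slower than arm 3 by Θ(d). It has the largest end state, so it never shortens the descent.

The second point gives
$$L^+(E_*+\eta)\ge L_0(E_*+\eta)+\Omega(d^2)\ge C-O(\eta)+\Omega(d^2)>C$$
for small ω′, which is condition 2.

Arm 4 is within O(d) of arm 3, so condition 1 holds. Condition 3 holds because $\eta^5\zeta^2H=O(d^{16}T)=O(1)$. Lemma 7 gives regret $\Omega(d^4T)=\Omega(T^{3/4})$. ∎
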